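# A Short Proof of Quadratic Convergence for Unbiased Approximation in Convex Bicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the theorem of Klamroth, Tind and Wiecek that their inner and outer approximation algorithms for convex bicriteria programs converge at the optimal rate $O(1/k^2)$. As in the original analysis, the reference point is strictly dominated and the inner approximation is symmetric about the coordinate axes. The upper bound follows from one application of the Cauchy–Schwarz inequality and the pigeonhole principle on a quarter circle. After $k\ge2$ iterations, the inner error is at most $\tan^2(\pi/2k)$ and the outer error is at most $\sin^2(\pi/2k)$, regardless of the problem data and the initial approximation.

**Keywords:** bicriteria programs, nondominated set, polyhedral gauges, convergence rate

## 1 Introduction

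The nondominated set of a convex multicriteria program can rarely be computed exactly, so it is usually presented to the decision maker as a piecewise linear approximation. Every refinement requires further scalar problems to be solved, and it is therefore important to know how quickly the error decreases.

Klamroth *et al.* (2003) propose an inner and an outer approximation algorithm in which the error is measured by the gauge of the current approximation. Their main result, Theorem 3.5, states that for convex bicriteria problems the error after $k$ iterations is $O(1/k^2)$, and that this order is optimal. This paper gives a simpler proof of that theorem. We first review the available arguments and then describe what is different here.

Quadratic convergence of sandwich algorithms for convex functions of one variable is established by Burkard *et al.* (1991) and Rote (1992). The proof of Klamroth *et al.* (2003) is a reduction to the latter work. It compares the gauge error with the Hausdorff distance, relates the iterates to those of the chord rule and the maximum error rule, and then invokes Rote's theorem. The resulting constant involves a circumference and the radius of an inscribed disc.

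A second approach comes from the theory of adaptive approximation of convex bodies, see Kamenev (1992) and Lotov *et al.* (2004, Chapter 8). Klamroth and Tind (2007) use this theory to obtain the rate $O(k^{-2/(n-1)})$ for $n$ criteria. Rates for related algorithms are derived by Lammel and Küfer (2023), Ararat *et al.* (2024) and Alshahrani (2026). The underlying construction goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Support points are shifted along their normals, the shifted points are shown to be well separated in terms of the Hausdorff error, and their number is bounded by a packing estimate on a convex surface.

We retain from the second approach the idea of counting separated pairs of points and normals. However, we multiply a point and its normal componentwise instead of adding them. The square roots of these products form a unit vector, and the Cauchy–Schwarz inequality bounds the gauge error directly in terms of the angle between two such vectors. No Hausdorff distance, inscribed disc, subdivision analysis or surface estimate is needed, and the same inequality serves both algorithms.

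The componentwise product itself is classical. It appears in the factorization theorem of Lozanovskii (1969) and in the entropy splitting of Csiszár *et al.* (1990), and Odell and Schlumprecht (1994) use it, together with the square root (Mazur) map, to pass between unit spheres of Banach spaces. None of their results is needed below. We are not aware of an earlier use of this product in the convergence analysis of approximation algorithms.

Section 2 fixes the assumptions and notation. Section 3 describes the two algorithms and contains the complete proof, including optimality. Section 4 adds two extensions, to more than two criteria and to inner approximations without symmetry, and Section 5 concludes.

## 2 Problem Formulation

Subscripts refer to components, and superscripts distinguish vectors. For $u,z\in\mathbb R^n$, the scalar product is written $uz$, the Euclidean norm $\|z\|$, and the vector of absolute values $|z|$. The relations $u\geqq z$ and $u>z$ are componentwise. The nonnegative and nonpositive orthants are $\mathbb R^n_{\geqq}$ and $\mathbb R^n_{\leqq}$.

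Let $Z\subseteq\mathbb R^n$ be the set of feasible criterion vectors of a program in which $n\ge2$ criteria are maximized. We assume throughout that $Z_{\leqq}:=Z+\mathbb R^n_{\leqq}$ is closed, convex and bounded from above, and that $Z$ contains a point $z>0$. The last condition places the reference point $0$ in the interior of $Z_{\leqq}$. It is also required in Klamroth *et al.* (2003, Section 3.4), where a disc around the origin is inscribed in the inner approximation. The set to be approximated is the compact convex set

$$K:=Z_{\leqq}\cap\mathbb R^n_{\geqq}.$$

Neither smoothness nor strict convexity is assumed.

**Definition 2.1** A polytope $B\subseteq\mathbb R^n$ with $0\in\operatorname{int}B$ is the *unit ball* of the *gauge* $\gamma(z):=\min\{\lambda\ge0: z\in\lambda B\}$. The nonzero vertices of $B\cap\mathbb R^n_{\geqq}$ are its *fundamental vectors*. We call $B$ and $\gamma$ *absolute* if $\gamma(z)=\gamma(|z|)$ for all $z$.

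A gauge is the maximum of the linear functions that define the facets of its unit ball. Hence for every $z$ there is a vector $d$ with

$$dz=\gamma(z)\qquad\text{and}\qquad db\le\gamma(b)\quad\forall b\in\mathbb R^n. \tag{1}$$

If $\gamma$ is absolute and $z\geqq0$, then $|d|$ satisfies (1) as well, so we may take $d\geqq0$. In particular, absolute gauges are nondecreasing on $\mathbb R^n_{\geqq}$.

After $k$ iterations, either algorithm holds a unit ball $B_k$ with gauge $\gamma_k$ and determines a next point $z^k\in Z$. The *approximation error* is

$$\varepsilon_k:=|\gamma_k(z^k)-1|.$$

Ties may be broken arbitrarily. We ignore stopping criteria, since they only truncate the sequence.

The sets $P_k:=B_k\cap\mathbb R^n_{\geqq}$ will increase inside $K$ in the inner algorithm, and decrease while containing $K$ in the outer algorithm. Let $\rho_k$ be the least factor by which the smaller of the sets $P_k$ and $K$ must be multiplied in order to contain the larger. In both cases,

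$$\rho_0\ge\rho_1\ge\dots\ge1. \tag{2}$$

## 3 Approximation in the Convex Case

We will read off from the definition of each algorithm a sequence of points $y^k\geqq0$ and normals $u^k\geqq0$ such that

$$u^ky^k=1\quad\forall k,\qquad\qquad (u^iy^j)(u^jy^i)\le\frac1{\rho_j}\quad\forall i<j. \tag{3}$$

The bound on $\rho_k$ depends only on (2) and (3).

### 3.1 Inner Approximation

Following the convention under which the theorem is stated in Klamroth *et al.* (2003, Section 3.4), the unit balls are kept absolute. Section 4.2 shows that the rate does not depend on this convention.

The algorithm starts from an absolute ball $B_0$ with $P_0\subseteq K$. It finds an optimal solution $z^k$ of

$$\max\{\gamma_k(z): z\in Z\cap\mathbb R^n_{\geqq}\} \tag{4}$$

and adds this point and its reflections to the unit ball:

$$B_{k+1}:=\operatorname{conv}\big(B_k\cup\{b:|b|=z^k\}\big).$$

The set $\{b:|b|\in Z_{\leqq}\}$ is convex, so it contains every $B_k$, and thus $P_k\subseteq K$. Every point of $K$ lies below a feasible point of (4), and $\gamma_k$ is nondecreasing. The maximum in (4) is therefore attained and equals the maximum of $\gamma_k$ over $K$, which is $\rho_k$. Hence

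$$\varepsilon_k=\rho_k-1. \tag{5}$$

Choose $d^k\geqq0$ satisfying (1) for $\gamma_k$ and $z^k$, and set $y^k:=z^k$ and $u^k:=d^k/\rho_k$. Then $u^ky^k=1$. For $i<j$ we have $y^j\in K$ and $y^i\in B_j$, so

$$u^iy^j\le\frac{\gamma_i(y^j)}{\rho_i}\le1,\qquad u^jy^i\le\frac{\gamma_j(y^i)}{\rho_j}\le\frac1{\rho_j}. \tag{6}$$

Both scalar products are nonnegative, and (3) follows.

### 3.2 Outer Approximation

The outer algorithm starts from any unit ball $B_0\supseteq K$. For each fundamental vector $v$ of $B_k$ it solves

$$\max\{\lambda\ge0:\lambda v\leqq z,\ z\in Z\}. \tag{7}$$

It selects a vector $v^k$ with the smallest optimal value, together with an optimal solution $(\lambda_k,z^k)$. Since $K$ is convex and contains $0$, the number $\lambda_k$ is the largest $\lambda$ with $\lambda P_k\subseteq K$. In other words, $\lambda_k=1/\rho_k$.

The algorithm then cuts with a hyperplane that supports $Z_{\leqq}$ at the boundary point $y^k:=\lambda_kv^k$. It obtains this hyperplane from the dual multipliers of (7), but any supporting hyperplane will do. Because $Z_{\leqq}$ is closed downwards and has $0$ in its interior, the normal $u^k$ can be scaled so that

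$$u^k\geqq0,\qquad u^ky^k=1,\qquad u^kz\le1\quad\forall z\in Z_{\leqq}.$$

The new unit ball is $B_{k+1}:=\{b\in B_k:u^kb\le1\}$. Adding the reflected cuts would change neither $P_{k+1}$ nor the error.

For $i<j$ we have $y^i\in K$ and $v^j\in B_{i+1}$, so

$$u^jy^i\le1,\qquad u^iy^j=\lambda_j\,u^iv^j\le\frac1{\rho_j},$$

and (3) follows again.

To relate $\varepsilon_k$ to $\rho_k$, note that $z^k\in K\subseteq B_k$ gives $\gamma_k(z^k)\le1$. Also $z^k\in\gamma_k(z^k)P_k\subseteq\gamma_k(z^k)\rho_kK$, which gives $1=u^ky^k\le u^kz^k\le\gamma_k(z^k)\rho_k$. Hence

$$\varepsilon_k\le1-\frac1{\rho_k}. \tag{8}$$

### 3.3 Convergence Rate for Bicriteria Problems

For either algorithm, define

$$q^i:=\Big(\sqrt{u^i_1y^i_1},\ \dots,\ \sqrt{u^i_ny^i_n}\Big).$$

Since $u^iy^i=1$, this is a Euclidean unit vector in $\mathbb R^n_{\geqq}$. For $i<j\le k$, the Cauchy–Schwarz inequality, (3) and (2) yield

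$$(q^iq^j)^2=\Big(\sum_{l=1}^n\sqrt{u^i_ly^j_l}\,\sqrt{u^j_ly^i_l}\Big)^2\le(u^iy^j)(u^jy^i)\le\frac1{\rho_k}. \tag{9}$$

**Theorem 3.1** Let $n=2$ and $k\ge2$, and let the assumptions of Section 2 hold. Then the inner algorithm of Section 3.1 and the outer algorithm of Section 3.2 satisfy

$$\varepsilon_k\le\tan^2\frac{\pi}{2k}\qquad\text{and}\qquad\varepsilon_k\le\sin^2\frac{\pi}{2k},$$

respectively. In particular, both errors are $O(1/k^2)$.

*Proof.* The $k+1$ vectors $q^0,\dots,q^k$ lie on a quarter circle, so two of them enclose an angle of at most $\pi/(2k)$. By (9), $\cos^2\frac{\pi}{2k}\le1/\rho_k$. Now apply (5) and (8). $\square$

Optimality follows from the customary example of a disc. In the plane, call an edge of $B\cap\mathbb R^2_{\geqq}$ a *piece* of the approximation if it does not lie on a coordinate axis.

**Theorem 3.2** Let $Z$ be the Euclidean unit disc. For every inner or outer approximation with $m$ pieces, the factor $\rho$ defined in Section 2 satisfies $1/\rho\le\cos\frac{\pi}{4m}$. If either algorithm is started with $m_0$ pieces, then

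$$\varepsilon_k\ge\frac1{4(m_0+k)^2}\qquad\forall k\ge0.$$

Thus the order $1/k^2$ is optimal.

*Proof.* Some piece $[v,w]$, say with $\|v\|\ge\|w\|$, subtends an angle $\theta\ge\pi/(2m)$ at the origin. It lies in the isosceles triangle with apex $0$ and legs of length $\|v\|$ along $v$ and $w$. It therefore meets the bisector in a point $b$ with $\|b\|\le\|v\|\cos(\theta/2)$. All pieces lie between two circles around $0$ whose radii have ratio $\rho$, so

$$\frac1\rho\le\frac{\|b\|}{\|v\|}\le\cos\frac\pi{4m}.$$

An inner iteration adds at most one vertex in the open quadrant, and an outer iteration adds at most one edge. Thus $m\le m_0+k$ after $k$ iterations. In the outer algorithm, $z^k\geqq y^k\geqq 0$ and $\|y^k\|=1$ force $z^k=y^k$, so $\varepsilon_k=1-1/\rho_k$. In the inner algorithm, $\varepsilon_k=\rho_k-1\ge1-1/\rho_k$. The claim follows from $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$. $\square$

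Theorems 3.1 and 3.2 together prove Theorem 3.5 of Klamroth *et al.* (2003).

## 4 Extensions

### 4.1 More Than Two Criteria

Inequality (9) holds for every $n$, so only the pigeonhole step has to change. This gives the rate conjectured in Klamroth *et al.* (2003) and obtained by other means in Klamroth and Tind (2007), with a constant that depends only on $n$.

**Theorem 4.1** Let $n\ge2$, and let the assumptions of Section 2 hold. If $m$ is a positive integer and $k\ge nm^{n-1}$, then the algorithms of Sections 3.1 and 3.2 satisfy $1-1/\rho_k\le(n-1)/m^2$. In particular, $\varepsilon_k=O(k^{-2/(n-1)})$.

*Proof.* Divide each $q^i$ by its largest component. The resulting point $p^i$ lies on one of the $n$ facets of $[0,1]^n$ that do not contain the origin. Divide each of these facets into $m^{n-1}$ cubes of side $1/m$. Two of the points $p^0,\dots,p^k$, say $p^i$ and $p^j$, lie in the same cube. If $\theta$ is the angle between them, then (9) and $\|p^i\|\ge1$ give

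$$1-\frac1{\rho_k}\le\sin^2\theta\le\frac{\|p^i-p^j\|^2}{\|p^i\|^2}\le\frac{n-1}{m^2}.$$

The rate follows from (5) and (8) with $m=\lfloor(k/n)^{1/(n-1)}\rfloor$. $\square$

### 4.2 Inner Approximation Without Symmetry

If the inner algorithm is run without reflections, the normals $u^k$ may have negative components, and $q^k$ need not be defined. The quadratic rate still follows from (6), although the constant now depends on the data. For this purpose we return to the sum of a point and its normal, as in the packing arguments cited in Section 1 and in Minty's (1962) parametrization of monotone operators.

**Theorem 4.2** Let $n=2$, and let the assumptions of Section 2 hold. Let $B_0$ be any unit ball with $P_0\subseteq Z$. Suppose that (4) has an optimal solution $z^k$ in each iteration, and set $B_{k+1}:=\operatorname{conv}(B_k\cup\{z^k\})$. Then $\varepsilon_k=O(1/k^2)$.

*Proof.* Here let $\rho_k:=\gamma_k(z^k)$, which is nonincreasing in $k$. Define $y^k$ and $u^k$ as in Section 3.1, without the sign condition on $d^k$. Then $u^ky^k=1$, and (6) holds because every $y^j$ is feasible for (4).

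We have $\rho_0\ge1$ since $P_0\subseteq Z$. If $\rho_k\ge1$, then $u^kb\le1$ on $B_{k+1}$ with equality at $z^k$, so $\rho_{k+1}\ge\gamma_{k+1}(z^k)=1$. Thus (2) and (5) remain valid.

Let $B_0$ contain the disc of radius $r>0$ around $0$. Then $\|u^k\|\le1/r$ by (1). The vectors $w^k:=u^k+y^k$ are nonzero because $u^ky^k=1$, and their norms are at most $M:=1/r+\max_{z\in K}\|z\|$. For $i<j\le k$, put $\alpha:=1/\|w^i\|$ and $\beta:=1/\|w^j\|$. Using $\|s+t\|^2\ge4st$ and (6), we obtain

$$\begin{aligned}\|\alpha w^i-\beta w^j\|^2&\ge4(\alpha u^i-\beta u^j)(\alpha y^i-\beta y^j)\\&\ge4\Big(\alpha^2+\beta^2-\alpha\beta\Big(1+\frac1{\rho_k}\Big)\Big)\ \ge\ \frac4{M^2}\Big(1-\frac1{\rho_k}\Big).\end{aligned}$$

Among $k+1$ unit vectors in the plane, two are at distance at most $2\pi/(k+1)$. Hence $1-1/\rho_k\le\pi^2M^2/(k+1)^2$, and (5) completes the proof. $\square$

## 5 Conclusions

The quadratic convergence of both algorithms of Section 3 has a single cause. Each iteration determines a point on a quarter circle, and by (9) the error is small as soon as two of these points are close. Rescaling a criterion multiplies $y_l$ and divides $u_l$ by the same number, which leaves these points unchanged. The proof and the bounds of Theorem 3.1 therefore have the scale independence for which the algorithms were designed.

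The leading constant in Theorem 3.1 is $\pi^2/4$, while the cosine bound for the disc gives $\pi^2/32$. The best constant for the two algorithms is not determined here.
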